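\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\nto}{\not\to}
\newcommand{\Hi}{H^{\circ}}

\title{Parameterized Complexity of Minimum Cost Homomorphisms to Semicomplete Digraphs with Possible Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed digraph $H$, the problem MinHOM($H$) asks for a cheapest homomorphism of an input digraph to $H$, given a cost for mapping each input vertex to each vertex of $H$. Kim and Gutin determined which semicomplete digraphs with possible loops make this problem polynomial and which make it NP-hard. Hell and Rafiey later did the same for all digraphs.

We refine the Kim--Gutin dichotomy to a complete parameterized classification. Costs are nonnegative integers or infinite, and the parameter is a bound $k$ on the total cost. The NP-hard semicomplete digraphs with possible loops fall into three explicitly described classes. For the first, MinHOM($H$) is fixed-parameter tractable. For the second, which derives from a single digraph on seven vertices, it is W[1]-hard but has a fixed-parameter 2-approximation. For the third, it is W[SAT]-hard and, unless FPT${}={}$W[1], has no fixed-parameter approximation within any computable function of $k$.
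\end{abstract}

\section{Introduction, Terminology and Notation}

A {\em homomorphism} of a digraph $D$ to a digraph $H$ is a mapping $f:V(D)\to V(H)$ that takes arcs to arcs. We refer to the vertices of $H$ as {\em colors}. Let $H$ be fixed. In the problem ListHOM($H$), every vertex $v$ of $D$ has a list $L(v)\subseteq V(H)$, and we seek a homomorphism with $f(v)\in L(v)$ for all $v$. In the problem MinHOM($H$), every vertex $v$ has a cost $c_x(v)$ for each color $x$, and we seek a homomorphism minimizing $\sum_v c_{f(v)}(v)$.

The latter problem goes back to \cite{GRYT}. Kim and Gutin \cite{KG} classified it for semicomplete digraphs with possible loops (w.p.l.). They proved that it is polynomial if $H$ is a directed cycle of length 2 or 3 or has a Min-Max ordering, and NP-hard otherwise. Dichotomies between polynomial and NP-hard cases were then obtained for reflexive digraphs \cite{GHKR}, for all digraphs \cite{HR12} and for all finite relational structures \cite{Tak}. Recent work concerns polynomial time approximation \cite{DHL,KZ} and, for finite-valued relatives of the problem, inputs of bounded treewidth \cite{GMO}.

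These results do not say when a homomorphism of small cost can be found efficiently. We study this question, taking a bound $k$ on the total cost as the parameter. Semicomplete targets w.p.l.\ already capture several central problems of parameterized complexity. Call a looped vertex {\em universal} if it is joined to all others by arcs in both directions. Adding a universal vertex of cost 1 to a loopless vertex gives Vertex Cover, and adding it to a 2-cycle gives Odd Cycle Transversal. The digraph $M_3$ of Subsection \ref{fptsec} expresses Directed Multiway Cut with three terminals.

The closest earlier classification is that of Kim, Kratsch, Pilipczuk and Wahlstr\"om \cite{KKPW} for Boolean constraint problems, parameterized by the number of violated constraints. Their flow-augmentation method also confirmed a conjecture of Chitnis, Egri and Marx \cite{CEM} on deleting vertices to obtain a list homomorphism to an undirected graph. We know of no earlier parameterized classification for the digraphs of \cite{KG}.

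In this paper we give one (Theorem \ref{main}). Together with \cite{KG}, it divides the semicomplete digraphs w.p.l.\ into four classes, for which MinHOM($H$) is, respectively,
\begin{enumerate}
\item polynomial time solvable;
\item NP-hard, but fixed-parameter tractable;
\item W[1]-hard, but 2-approximable in fixed-parameter time;
\item W[SAT]-hard and, unless FPT${}={}$W[1], not approximable in fixed-parameter time within any computable function of $k$.
\end{enumerate}
The boundary between the first two classes is the theorem of \cite{KG}; we determine the other boundaries. They are not visible in the earlier reductions. For example, one reduction in \cite{KG} proves NP-hardness both for the digraph $R$ of Section \ref{refsec} and for the digraph obtained from $R$ by removing the loop at vertex 2. The former belongs to class 4 and the latter to class 2.

Our algorithms are reductions to known fixed-parameter algorithms \cite{CCHM,CCHPP,KKPW}, which we state where they are needed. Section \ref{refsec} treats reflexive digraphs and develops the main tools. Section \ref{wplsec} gives the full classification. We first fix our terminology.

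We write $x\to y$, and say that $x$ {\em dominates} $y$, if $xy$ is an arc. Otherwise we write $x\nto y$ and call $xy$ a {\em non-arc}; here $x=y$ is allowed. We write $x\mapsto y$ if $x\to y$ and $y\nto x$, and $x\leftrightarrow y$ if both arcs are present. For sets, $X\to Y$ means that $x\to y$ for all $x\in X$ and $y\in Y$, and similarly for $\mapsto$ and $\leftrightarrow$. A set $X$ is {\em complete} if $X\to X$. A digraph is {\em reflexive} if all its vertices have loops, and {\em semicomplete w.p.l.} if any two distinct vertices are joined by at least one arc. Its {\em converse} is obtained by reversing all arcs. The loopless directed cycle $\vec C_r$ has vertex set $\mathbb Z_r$ and arcs $i\to i+1$.

A {\em source} ({\em sink}) is a vertex without in-neighbors (out-neighbors); such a vertex has no loop. A semicomplete digraph $H$ w.p.l.\ has at most one source and at most one sink. We denote by $\Hi$ the digraph obtained by deleting them. The deletion is done only once, so $\Hi$ may have a source or sink of its own. The sets of looped and loopless vertices of $\Hi$ are denoted by $K$ and $I$. The {\em neighborhoods} $N^+(x)$ and $N^-(x)$ are always taken in $\Hi$, and $N^{\pm}(x,y)=N^{\pm}(x)\cap N^{\pm}(y)$.

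A {\em crossing} is a pair of arcs $(ab,cd)$ with $a\nto d$ and $c\nto b$. The four vertices need not be distinct. A {\em Ferrers digraph} is a digraph with no crossing. Equivalently, its out-neighborhoods form a chain under inclusion, and then so do its in-neighborhoods.

Costs are nonnegative integers or $\infty$, so that they can express lists. An instance includes an integer $k$, and the question is whether there is a homomorphism of cost at most $k$. For this question, $\infty$ can be replaced by $k+1$. A {\em fixed-parameter} algorithm runs in time $h(k)n^{O(1)}$, where $n$ is the input size and $h$ is computable. A problem with such an algorithm is {\em FPT}. Recall that ${\rm FPT}\subseteq{\rm W[1]}\subseteq{\rm W[2]}\subseteq\dots\subseteq{\rm W[SAT]}$. A {\em fixed-parameter approximation} finds, in fixed-parameter time, a homomorphism of cost at most $g(k)$ whenever one of cost at most $k$ exists, where $g$ is some computable function. It is a {\em 2-approximation} if $g(k)=2k$. We call MinHOM($H$) {\em inapproximable} if it has no fixed-parameter approximation unless FPT${}={}$W[1].

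All our algorithms first normalize the instance. At a looped vertex of $D$, give all loopless colors cost $\infty$ and delete the loop. Give a source (sink) of $H$ cost $\infty$ at every vertex with an in-neighbor (out-neighbor). Finally, for each $v$, subtract $\min_x c_x(v)$ from $k$ and from all costs of $v$, rejecting if this minimum exceeds the current $k$.

\section{Classification for Reflexive Semicomplete Digraphs}\label{refsec}

Let $R$ be the reflexive digraph on $\{1,2,3\}$ with $1\mapsto2\mapsto3$ and $1\leftrightarrow3$, and let $\vec C_3^*$ be $\vec C_3$ with all loops added. The {\em symmetric graph} of $H$ is the undirected graph whose edges are the pairs $x\leftrightarrow y$.

\begin{theorem}\label{refl}
Let $H$ be a reflexive semicomplete digraph. If $H$ has no induced $R$ or $\vec C_3^*$ and its symmetric graph is an interval graph, then MinHOM($H$) is FPT. In every other case it is W[SAT]-hard and inapproximable.
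\end{theorem}

The polynomial cases in \cite{KG} are described by the same condition with proper interval graphs in place of interval graphs.

The condition of Theorem \ref{refl} says exactly that $H$ is a Ferrers digraph. Indeed, excluding $R$ and $\vec C_3^*$ means that $\mapsto$ is a strict partial order, and the symmetric graph is then its incomparability graph. A relation is an interval order if and only if it is a strict partial order whose incomparability graph is an interval graph \cite{Fis}. The defining axiom of interval orders, that $d\mapsto a$ and $b\mapsto c$ imply $d\mapsto c$ or $b\mapsto a$, says that $H$ has no crossing.

We will need the lemmas of this section again, so we do not assume in them that $H$ is reflexive. From now on, $H$ is semicomplete w.p.l.\ unless stated otherwise.

\subsection{W[SAT]-hard cases of MinHOM($H$)}

A {\em gate} for $H$ is a digraph with lists and three distinct vertices $g_1,g_2,g_3$, where $L(g_1)=L(g_2)=\{\alpha_0,\alpha_1\}$ and $L(g_3)=\{\beta_0,\beta_1\}$, with the following property. The colorings $(\alpha_i,\alpha_i,\beta_j)$, $i,j\in\{0,1\}$, and $(\alpha_1,\alpha_0,\beta_1)$ of $(g_1,g_2,g_3)$ extend to list homomorphisms to $H$, but $(\alpha_1,\alpha_0,\beta_0)$ does not. A gate plays the role of an edge in a minimum label cut problem, cf.\ \cite{FGK}. We call $H$ {\em hard} if it has a gate or ListHOM($H$) is NP-hard. The converse of a hard digraph is hard.

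\begin{lemma}\label{hard}
If $H$ is hard, then MinHOM($H$) is W[SAT]-hard and inapproximable.
\end{lemma}
\pf If ListHOM($H$) is NP-hard, then it is NP-hard to distinguish optimum $0$ from optimum $\infty$, and both claims follow.

Suppose that $H$ has a gate. Deciding whether a monotone Boolean formula $\Phi$ can be satisfied by making at most $k$ variables true is W[SAT]-hard \cite{ADF}. Its special case Dominating Set has no fixed-parameter approximation unless FPT${}={}$W[1] \cite{KLM}. We give a reduction that preserves the optimum.

Represent $\Phi$ by a network with an initial and a final vertex. An occurrence of a variable is an arc labeled by that variable, a disjunction is a series composition, and a conjunction is a parallel composition. Add a vertex $v_\xi$ for each variable $\xi$. Replace each arc $st$ with label $\xi$ by a copy of the gate with $(g_1,g_2,g_3)=(s,t,v_\xi)$. Restrict the initial vertex to $\alpha_1$ and the final vertex to $\alpha_0$. The color $\beta_1$ costs 1 at each $v_\xi$, and all other colors permitted by the lists cost 0.

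Fix the colors of the vertices $v_\xi$, reading $\beta_1$ as true. The two ends of the network of a subformula can always be given the same color. They can be given the colors $(\alpha_1,\alpha_0)$ if and only if the subformula is true. For a variable this is the definition of a gate. The general case follows by induction, since a parallel composition admits these colors exactly when both parts do, and a series composition exactly when some part does. So the minimum cost equals the least number of true variables satisfying $\Phi$. \qed

A {\em switch} is a set of three vertices of $\Hi$ such that, for each of them, some in- or out-neighborhood contains the other two but not that vertex. This is a one-step version of the permutable triples of Hell and Rafiey \cite{HR11}. A {\em bypass} consists of $a,b\in I$ and $x,z\in K$ with $a\to b$, $b\mapsto\{x,z\}\mapsto a$ and $x\mapsto z$.

\begin{lemma}\label{switch}
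If $\Hi$ has a switch or a bypass, then $H$ is hard.
\end{lemma}
\pf Two of the three neighborhoods of a switch have the same direction. Passing to the converse if necessary, we may write the switch as $\{a,c,r\}$, where $N^-(b)$ meets it in $\{a,r\}$ and $N^-(d)$ meets it in $\{c,r\}$. Take a vertex $w$ with list $\{a,c,r\}$ and arcs $wg_1,wg_2$, and let $(\alpha_0,\alpha_1)=(b,d)$. If the third neighborhood is $N^-(e)$, add the arc $wg_3$ and let $e'$ be an out-neighbor of $r$ in $H$. If it is $N^+(e)$, add the arc $g_3w$ and let $e'$ be an in-neighbor of $r$ in $H$. The vertex $e'$ exists because $r\in V(\Hi)$. Put $(\beta_0,\beta_1)=(e,e')$. If $g_3$ has color $e$, then $w$ has color $a$ or $c$, which gives $(g_1,g_2)$ the colors $(b,b)$ or $(d,d)$. If $g_3$ has color $e'$, then $w$ may have color $r$, which leaves $g_1,g_2$ free. Thus we have a gate.

For a bypass, take a directed path $g_1ww'g_2$ and the arc $wg_3$, with $L(w)=\{x,z,a\}$ and $L(w')=\{x,z,b\}$. Let $(\alpha_0,\alpha_1)=(x,z)$ and $(\beta_0,\beta_1)=(z,b)$. If $g_3$ has color $z$, the path is mapped into $\{x,z\}$. Both constant mappings are possible, but the path cannot lead from $z$ to $x$. If $g_3$ has color $b$, then giving $w,w'$ the colors $a,b$ leaves $g_1,g_2$ free. \qed

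\begin{lemma}\label{rules}
Suppose that $\Hi$ has no switch and no bypass. Then every crossing $(ab,cd)$ of $\Hi$ satisfies
\[
{\rm(S1)}\ N^-(a,c)\to N^-(b,d),\quad
{\rm(S2)}\ N^+(a,c)\to N^+(b,d),\quad
{\rm(S3)}\ N^-(b,d)\to N^+(a,c).
\]
Moreover, the following hold in $\Hi$.

{\rm(T)} If $z\nto m\nto x$, where $m\in K$ and at least one of $x,z$ is in $K$, then $z\nto x$.

{\rm(X)} If $x,z\in K$ and $z\nto x$, then $N^-(x)\to N^+(z)$.
\end{lemma}
\pf Let $r\in N^-(b,d)$. The sets $N^-(b)$ and $N^-(d)$ meet $\{a,c,r\}$ in $\{a,r\}$ and $\{c,r\}$. As there is no switch, every neighborhood containing $a$ and $c$ contains $r$. This gives (S1) and (S3), and (S2) is (S1) for the converse.

If (T) fails, then $(mm,zx)$ is a crossing and $x\to m\to z$. If $x\in K$, then $m\in N^-(m,z)$ and $x\in N^-(m,x)$, contrary to (S1). If $z\in K$, then $z\in N^+(m,z)$ and $m\in N^+(m,x)$, contrary to (S2).

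If (X) fails, there is a crossing $(zs,tx)$. By (T), $t\to z$ and $x\to s$. Hence $x\in N^-(s,x)$ and $z\in N^+(z,t)$, and (S1) and (S2) give
\begin{equation}\label{eq}
N^-(z,t)\to x\qquad\mbox{and}\qquad z\to N^+(s,x).
\end{equation}
Since $z\nto x$, it follows that $z\nto t$ and $s\nto x$. In particular $s\ne t$, so $s\to t$. Applying (T) to $z\nto t\nto s$ and to $t\nto s\nto x$ shows that $s,t\in I$. Using (\ref{eq}) again, $s\nto x$ implies $s\nto z$, and $z\nto t$ implies $x\nto t$. Thus $s,t,x,z$ form a bypass, a contradiction. \qed

\begin{corollary}\label{looplessarc}
If $H$ is not hard and $\Hi$ is not a Ferrers digraph, then $\Hi$ has a crossing $(ab,cd)$ with $a,b\in I$.
\end{corollary}
\pf Take any crossing $(ab,cd)$. By (X), each of the non-arcs $ad$ and $cb$ has an end in $I$. Unless one of the two arcs already has both ends in $I$, we have $a,c\in I$ or $b,d\in I$. Up to taking the converse and exchanging the arcs, $a,c\in I$ and $a\to c$. Then $(ac,cd)$ is a crossing of the required kind. \qed

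For reflexive $H$ we have $\Hi=H$ and $I=\emptyset$. So the hardness part of Theorem \ref{refl} follows.

\subsection{Fixed-parameter tractable cases of MinHOM($H$)}

The {\em Gaifman graph} of a Boolean relation has the coordinates as its vertices. Two coordinates are adjacent if the projection of the relation to them is not all of $\{0,1\}^2$. We use Theorem 1.2 of \cite{KKPW}.

\begin{theorem}[\cite{KKPW}]\label{kkpw}
Let $\Gamma$ be a finite set of Boolean relations. Suppose that each is defined by a conjunction of clauses with at most two literals, and has a Gaifman graph with no induced $2K_2$. Given a multiset of constraints over $\Gamma$, a fixed-parameter algorithm finds an assignment violating at most $k$ of them, if one exists.
\end{theorem}

A {\em cover} of an arbitrary digraph $H$ is a set of pairs $(S,T)$ of vertex sets with two properties. First, for each pair, there is no arc from $S$ to $T$. Second, every non-arc $xy$ in which $x$ is not a sink and $y$ is not a source belongs to $S\times T$ for some pair. For semicomplete $H$ w.p.l., the non-arcs in question are those of $\Hi$.

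Let $\mathcal B$ be the family of all sets occurring in a cover. A {\em triangle} is a set $\{x_1,x_2,x_3\}$ that three members of $\mathcal B$ meet in $\{x_1\},\{x_2\},\{x_3\}$. A {\em square} is a set $\{x_1,x_2,x_3,x_4\}$ that four members of $\mathcal B$ meet in $\{x_1,x_2\}$, $\{x_2,x_3\}$, $\{x_3,x_4\}$, $\{x_4,x_1\}$. In both cases the $x_i$ are distinct. A cover is {\em good} if it has no triangle and no square.

The sets witnessing a triangle or square are pairwise incomparable, and each of its vertices is avoided by two of them. Hence a cover is good if $\mathcal B$ is a union of two chains. Also, a vertex lies in no triangle or square if the members of $\mathcal B$ avoiding it form a chain.

\begin{theorem}\label{cover}
If an arbitrary digraph $H$ has a good cover, then MinHOM($H$) is FPT.
\end{theorem}
\pf For nonempty $L\subseteq V(H)$, define a relation $\rho_L$ on Boolean variables $X_S$, $S\in\mathcal B$, by the clauses $X_S\vee X_T$ for all $S,T\in\mathcal B$ with $L\subseteq S\cup T$. Here $S=T$ is allowed. Distinct $S,T$ are adjacent in the Gaifman graph of $\rho_L$ exactly when $L\subseteq S\cup T$.

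\medskip
{\bf Claim 1.} If this graph has an induced $2K_2$, then $L$ contains a square.

Let the two edges be $SS'$ and $TT'$. Choose vertices $x_1,x_2,x_3,x_4$ of $L$ outside $S\cup T$, $S\cup T'$, $S'\cup T'$, $S'\cup T$, respectively. The sets $S',T,S,T'$ show that these vertices form a square.

\medskip
{\bf Claim 2.} If the cover has no triangle and an assignment satisfies $\rho_L$, then some $x\in L$ belongs only to sets $S$ for which $X_S$ is true.

Otherwise the sets with false variables cover $L$. A minimal subfamily covering $L$ has at least three members, since $\rho_L$ is satisfied. Each member contains a vertex that lies in no other member, and three such vertices form a triangle.

\medskip
Given an instance, take a variable $X_S(v)$ for every $v\in V(D)$ and $S\in\mathcal B$. For every arc $vw$ and every pair $(S,T)$ of the cover, impose $k+1$ copies of the clause $\neg X_S(v)\vee\neg X_T(w)$. For every $v$ and $t=1,\dots,k+1$, impose $\rho_{L_t(v)}$ on the variables of $v$, where
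\[
L_t(v)=\{x:\ c_x(v)<t\}.
\]
These sets are nonempty by normalization. By Claim 1, Theorem \ref{kkpw} applies.

If $f$ is a homomorphism, make $X_S(v)$ true exactly when $f(v)\in S$. All negative clauses hold, and $\rho_{L_t(v)}$ holds for $t>c_{f(v)}(v)$. So the number of violated constraints is at most the cost of $f$.

Conversely, suppose that an assignment violates at most $k$ constraints. Then it satisfies all negative clauses. For each $v$, take the least $t$ such that $\rho_{L_t(v)}$ holds, and choose $f(v)\in L_t(v)$ by Claim 2. This color costs at most $t-1$, and at least $t-1$ constraints of $v$ are violated. So $f$ has cost at most $k$. Let $vw$ be an arc of $D$. By normalization, $f(v)$ is not a sink and $f(w)$ is not a source. If $f(v)f(w)$ were a non-arc, it would lie in $S\times T$ for a pair of the cover, and both $X_S(v)$ and $X_T(w)$ would be true. Hence $f$ is a homomorphism. \qed

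\begin{corollary}\label{ferrers}
If $\Hi$ is a Ferrers digraph, then MinHOM($H$) is FPT.
\end{corollary}
\pf For a non-arc $xy$ of $\Hi$, let $S=V(\Hi)\setminus N^-(y)$. Choose $x'\in S$ with the largest out-neighborhood, and let $T=V(\Hi)\setminus N^+(x')$. Then $S\times T$ contains $xy$ and no arc. The sets so obtained form two chains, so the cover is good. \qed

This completes the proof of Theorem \ref{refl}.

\section{Classification for Semicomplete Digraphs with Possible Loops}\label{wplsec}

Loopless vertices give rise to three more tractable families and to one exception. Suppose that $I=\{a,b\}$ and $a\mapsto b$. A vertex $w\in K$ is {\em central} if both $w\leftrightarrow a$ and $w\leftrightarrow b$ hold, and is a {\em corner} if neither holds. There are four kinds of corners, according to the directions of the two arcs between $w$ and $I$. We call $H$ {\em cornered} if $I$ is as above, $K$ is complete, every vertex of $K$ is central or a corner, and all four kinds of corners occur. A cornered digraph with a central vertex is {\em exceptional}. Thus every exceptional digraph is obtained from one digraph on seven vertices by duplicating looped vertices and possibly adding a source and a sink.

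\begin{theorem}\label{main}
Let $H$ be a semicomplete digraph with possible loops. If $H$ is exceptional, then MinHOM($H$) is W[1]-hard and has a fixed-parameter 2-approximation. If $H$ is not exceptional and one of the following holds, then MinHOM($H$) is FPT.
\begin{itemize}
\item[(A)] $\Hi$ is a Ferrers digraph.
\item[(B)] $I=\{a,b\}$ with $a\mapsto b$, $\Hi$ has no switch, and $N^-(a)\to K\to N^+(b)$.
\item[(C)] $I=\{a,b\}$ with $a\leftrightarrow b$, $K$ is complete, and each $v\in I$ satisfies $v\to K$ or $K\to v$.
\item[(D)] $I$ induces $\vec C_2$ or $\vec C_3$, and $K$ has a partition into possibly empty complete sets $P,Q,U$ such that $P\mapsto I\mapsto Q$, $P\mapsto Q$ and $U\leftrightarrow V(\Hi)$.
\end{itemize}
In all remaining cases, MinHOM($H$) is W[SAT]-hard and inapproximable.
\end{theorem}

Subsection \ref{hardsec} proves the last assertion. Subsection \ref{fptsec} gives the algorithms for (A)--(D) when $H$ is not cornered, and Subsection \ref{cornersec} deals with cornered digraphs.

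\subsection{W[SAT]-hard cases of MinHOM($H$)}\label{hardsec}

Throughout this subsection we assume that $H$ is not hard and that (A) fails. By Lemma \ref{hard}, it suffices to derive (B), (C) or (D). Lemma \ref{switch} allows us to use Lemma \ref{rules}. We also use the theorem of Bang-Jensen, Hell and MacGillivray \cite{BHM} that the homomorphism problem for a loopless semicomplete digraph with at least two directed cycles is NP-complete. It shows that $I$ spans at most one directed cycle.

\begin{lemma}\label{smallI}
Either $|I|=2$, or $I$ induces $\vec C_3$.
\end{lemma}
\pf Suppose that $I$ spans a cycle. As this cycle is unique, it is an induced $\vec C_2$ or $\vec C_3$, and any other vertex $e\in I$ dominates all of it or is dominated by all of it. Two arcs of the cycle form a crossing, so (S1) or (S2) would give $e\to e$. Hence $I$ is the vertex set of the cycle.

By Corollary \ref{looplessarc}, $|I|\ge2$. It remains to rule out a transitive tournament on at least three vertices. Order such an $I$ so that all arcs go forward.

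\medskip
{\bf Claim.} For every vertex $w$ of $\Hi$, the set $N^+(w)\cap I$ is a final segment of $I$, and $N^-(w)\cap I$ is an initial segment.

This is clear for $w\in I$, and the two statements are converse to each other. So suppose that $w\in K$, $w\to i$ and $w\nto j$, where $j$ immediately follows $i$. Then $j\to w$, and $(ij,wi)$ is a crossing. Let $h$ be a third vertex of $I$.

If $h$ precedes $i$, then (S1) gives $N^-(i,w)\to h$. As $h\nto h$, we have $h\nto w$. For the crossing $(hj,ww)$ we have $i\in N^+(h,w)$ and $w\in N^+(j,w)$, so $i\to w$ by (S2). Now $i\in N^-(j,w)$, and (S3) gives $i\to i$, a contradiction.

If $h$ follows $j$, then (S2) gives $N^+(i,w)\to h$. As $h\nto h$, we have $w\nto h$, and therefore $i\nto w$. For the crossing $(ih,ww)$ we have $w\in N^-(i,w)$ and $j\in N^-(h,w)$. So (S1) gives $w\to j$, a contradiction. This proves the claim.

\medskip
Take a crossing $(ab,cd)$ with $a,b\in I$, and a third vertex $e\in I$. Suppose first that $e$ precedes $a$. Since $c=b$ or $b\to c$, the claim gives $e\to c$, so $e\in N^-(a,c)$. If $d\in I$, then $d$ precedes $b$, and $c\to d$, $c\nto b$ contradict the claim. So $d\in K$ and $d\to a$, and hence $d\to b$. Thus $d\in N^-(b,d)$, and (S1) gives $e\to d$. Now $e\in N^-(b,d)$, and (S1) gives $e\to e$, a contradiction. The case in which $e$ follows $b$ is converse to this one.

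Finally, let $a\to e\to b$. If $c\nto e$ or $e\nto d$, then $(ae,cd)$ or $(eb,cd)$ is a crossing of a kind just excluded. Otherwise $e\in N^-(b,d)\cap N^+(a,c)$, and (S3) gives $e\to e$. \qed

When $I$ induces a cycle, call $w\in K$ {\em uniform} if each of $N^+(w)\cap I$ and $N^-(w)\cap I$ is empty or equal to $I$.

\begin{lemma}\label{uniform}
If $I$ induces $\vec C_r$, $r\in\{2,3\}$, and all vertices of $K$ are uniform, then (D) holds.
\end{lemma}
\pf Partition $K$ into $P,Q,U$ with $P\mapsto I\mapsto Q$ and $U\leftrightarrow I$. Apply (S1)--(S3) to two arcs of the cycle. They show that $P\cup U$ and $Q\cup U$ are complete and that $P\to Q$. If $q\to p$ with $q\in Q$ and $p\in P$, then $(01,qp)$ is a crossing. The predecessor of $0$ on the cycle lies in $N^-(0,q)$ and does not dominate $p\in N^-(1,p)$, contrary to (S1). \qed

\begin{lemma}\label{c3}
If $I$ induces $\vec C_3$, then (D) holds.
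\end{lemma}
\pf Suppose that $w\in K$ is not uniform. It is adjacent to all three vertices of $I$. So, up to rotating the cycle and taking the converse, there are two cases.

{\bf Case 1:} $N^+(w)\cap I=\{0,1\}$. We reduce the NP-complete problem Positive 1-in-3-SAT \cite{Sch} to ListHOM($H$). Each variable is a vertex with list $\{1,w\}$. Each clause is a directed 3-cycle with lists $I$, whose vertices are dominated by the respective variables of the clause. Exactly one vertex of this 3-cycle gets color 2, and it can be any of the three. A clause vertex has color 2 if and only if its variable has color 1. Thus $H$ is hard.

{\bf Case 2:} $w\to I$ and $N^-(w)\cap I=\{2\}$. Take the arcs $v_0g_1$, $v_0g_2$, $v_1v_0$, $v_1v_2$, $v_2v_3$, $v_3g_3$. Give $v_1,v_2$ the list $I$, give $v_0,v_3$ the list $\{1,2,w\}$, and give each $g_i$ the list $\{0,2\}$. If $v_1$ has color $0$, $1$ or $2$, then the possible colorings of $(g_1,g_2,g_3)$ are $(2,2,0)$, $(0,0,*)$ or $(*,*,2)$, respectively, where $*$ is arbitrary. This is a gate with $(\beta_0,\beta_1)=(0,2)$, so $H$ is hard.

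Both cases are impossible, and Lemma \ref{uniform} applies. \qed

\begin{lemma}\label{ends}
Let $I=\{a,b\}$ and let $(ab,cd)$ be a crossing of $\Hi$. If $x,z\in K$ and $z\nto x$, then $z\nto a$ and $b\nto x$.
\end{lemma}
\pf The two conclusions are converse to each other. Suppose that $z\to a$. Since $a\nto a$, (X) gives $a\nto x$, so $x\to a$.

{\bf Case 1:} $z\nto b$. Then $(ab,za)$ is a crossing and $z\in N^-(a,z)$. As $z\nto x$, (S1) gives $x\nto b$. Since $a,b,x,z$ do not form a bypass, $a\to z$. Now $(ab,xx)$ is a crossing with $z\in N^+(a,x)$ and $x\in N^+(b,x)$, contrary to (S2).

{\bf Case 2:} $z\to b$. Neither $b$ nor $c$ dominates $b$, so by (X) neither dominates $x$. Hence $x\to b$ and $x\to c$. Also $z\to c$: this is clear if $c=b$, and otherwise $c\in K$ and $z\nto c\nto b$ would contradict (T). Thus $x,z\in N^-(a,c)$. As $z\nto x$, (S1) gives $x\nto d$. So $d\notin\{a,b\}$, and $d\to b$ by (T). But then $d\in N^-(b,d)$, and (S1) gives $x\to d$, a contradiction. \qed

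\begin{lemma}\label{two}
If $|I|=2$, then (B), (C) or (D) holds.
\end{lemma}
\pf Let $I=\{a,b\}$. If $a\mapsto b$, then $N^-(a)$ and $N^+(b)$ are subsets of $K$, and (B) follows from Corollary \ref{looplessarc} and Lemma \ref{ends}. So let $a\leftrightarrow b$. Then $(ab,ba)$ is a crossing.

Suppose that $K$ is complete and (C) fails, say $b\nto x$ and $z\nto b$ with $x,z\in K$. Then $N^+(b)$ and $N^-(b)$ meet $\{a,x,z\}$ in $\{a,z\}$ and $\{a,x\}$. If $a\to\{x,z\}$, then $N^+(a)$ meets this triple in $\{x,z\}$. If $a\nto w$ for some $w\in\{x,z\}$, then $N^-(w)$ does so. Either way we have a switch, a contradiction.

Suppose now that $z\nto x$ for some $x,z\in K$. Lemma \ref{ends}, applied to both $ab$ and $ba$, gives $x\mapsto I\mapsto z$. If some $w\in K$ is not uniform, then up to exchanging $a,b$ and taking the converse we have $b\to w$ and $a\nto w$. Then $(ab,bw)$ is a crossing with $z\in N^+(a,b)$ and $a\in N^+(b,w)$, contrary to (S2). So (D) holds by Lemma \ref{uniform}. \qed

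Lemmas \ref{smallI}, \ref{c3} and \ref{two} prove the last assertion of Theorem \ref{main}.

\subsection{Fixed-parameter tractable cases of MinHOM($H$)}\label{fptsec}

Case (A) is Corollary \ref{ferrers}. For (B) and (C) we construct covers and apply Theorem \ref{cover}. For $v\in I$, put $S_v=V(\Hi)\setminus N^-(v)$ and $T_v=V(\Hi)\setminus N^+(v)$. The {\em basic pairs} $(\{v\},T_v)$ and $(S_v,\{v\})$, $v\in I$, account for all non-arcs with an end in $I$.

\begin{lemma}
If (C) holds, then $H$ has a good cover.
\end{lemma}
\pf As $K$ is complete, the basic pairs form a cover. For each $v\in I$, one of $S_v,T_v$ equals $\{v\}$ and the other contains $v$. So the sets form two chains. \qed

\begin{lemma}
If (B) holds, then $H$ has a good cover or is cornered.
\end{lemma}
\pf The condition $N^-(a)\to K$ excludes a bypass, so Lemma \ref{rules} applies. For $v\in K$, put
\[
S_v=\{b\}\cup(K\setminus N^-(v)),\qquad T_v=\{a\}\cup(K\setminus N^+(v)).
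\]
The sets $S_y$, $y\in K\cup\{b\}$, form a chain. Indeed, if $S_y$ and $S_{y'}$ are incomparable and $y\in K$, there are $z,z'\in K$ with $z\nto y$, $z'\to y$, $z\to y'$ and $z'\nto y'$, contrary to (X). Similarly, the sets $T_x$, $x\in K\cup\{a\}$, form a chain.

For a non-arc $xy$ inside $K$, choose $x'\in S_y\cap K$ with $T_{x'}$ smallest. Then $S_y\times T_{x'}$ contains $xy$ and no arc inside $K$. It contains no other arc either, since $N^-(a)\to y$, $x'\to N^+(b)$ and $b\nto a$. These pairs and the basic pairs form a cover. The sets avoiding $a$ form a chain, as do those avoiding $b$. So every triangle or square lies in $K$.

Apart from $\{a\}$ and $\{b\}$, each set agrees on $K$ with the complement of a neighborhood. A triangle would therefore be a switch, and none exists.

Suppose that there is a square. Its four sets are $S_a$, $T_b$ and one member of each of the two chains. For $v\in K$, condition (B) gives $S_v\subseteq S_a$ and $T_v\subseteq T_b$. So the four sets are $S_a,T_a,S_b,T_b$. As $S_v\cap T_v\cap K=\emptyset$ for $v\in I$, the square consists of corners of all four kinds.

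Choose corners $y,y'$ with $b\mapsto y\mapsto a$ and $a\mapsto y'\mapsto b$. By (B), $y\leftrightarrow K$. Suppose that $z\nto x$ with $x,z\in K$. Since $z\to y\to x$ and $a\nto y\nto b$, (X) gives $a\nto x$ and $z\nto b$. Together with (B), this shows that $x\mapsto I\mapsto z$ for every such pair. In particular, $y'$ dominates all of $K$. Now $(ay',by)$ is a crossing with $z\in N^+(a,b)$ and $x\in N^+(y',y)$, contrary to (S2). So $K$ is complete.

Finally, suppose that $w\in K$ is neither central nor a corner. Write $I=\{v,v'\}$ with $w\leftrightarrow v$. Choose corners $w_1\mapsto v\mapsto w_2$ whose arcs with $v'$ have the direction opposite to that of the arc between $w$ and $v'$. Then $N^+(v)$, $N^-(v)$ and a neighborhood of $v'$ show that $\{w,w_1,w_2\}$ is a switch. This is impossible, so $H$ is cornered. \qed

Case (D) needs a different method. For $r\in\{2,3\}$, let $M_r$ be the digraph on $\mathbb Z_r\cup\{p,q,u\}$ described by (D) with $P=\{p\}$, $Q=\{q\}$ and $U=\{u\}$. We follow the plan used for Directed Multiway Cut by Chitnis, Hajiaghayi and Marx \cite{CHM}: cover the shadow of a solution, and then solve an undirected problem. We need three known results.

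Let $G$ be a digraph and $B\subseteq V(G)$. A family $\mathcal F$ of subdigraphs is {\em $B$-connected} if, within each member, every vertex can reach $B$ and can be reached from $B$. A {\em transversal} of $\mathcal F$ is a vertex set meeting every member. The {\em shadow} of a set $X$ disjoint from $B$ consists of the vertices of $G-X$ that cannot reach $B$, or cannot be reached from $B$, in $G-X$.

\begin{theorem}[{\cite[Theorem 3.6]{CCHM}}]\label{shadow}
Given $G$, $B$ and $k$, one can list vertex sets in time $2^{O(k^2)}n^{O(1)}$ so that the following holds. Every $B$-connected family with a transversal of size at most $k$ has such a transversal $X$ for which some listed set is disjoint from $X$ and contains the shadow of $X$.
\end{theorem}

\begin{theorem}[{\cite[Section 4]{CCHPP}}]\label{ulc}
The following problem is FPT for every fixed alphabet. We are given an undirected graph, a set of allowed labels for each vertex, and a partial permutation of the alphabet for each edge. The task is to delete at most $k$ vertices and give the others allowed labels, so that the labels on each remaining edge are related by its partial permutation.
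\end{theorem}

A {\em conservative majority polymorphism} of a digraph $M$ is a mapping $m:V(M)^3\to V(M)$ with three properties. Its value is always one of its arguments. It returns the repeated argument when there is one. If $x_i\to y_i$ for $i=1,2,3$, then $m(x_1,x_2,x_3)\to m(y_1,y_2,y_3)$.

\begin{theorem}[\cite{BP,JCC}]\label{bp}
If $M$ has a conservative majority polymorphism, then ListHOM($M$) is polynomial time solvable. Moreover, a partial coloring of an instance extends to a list homomorphism if and only if all its restrictions to at most two vertices do.
\end{theorem}

\begin{lemma}\label{maj}
$M_r$ has a conservative majority polymorphism.
\end{lemma}
\pf We need only define $m$ on triples with distinct entries. If $u$ occurs, return $u$. Otherwise, if exactly one of $p,q$ occurs, return it; if both occur, return the remaining entry; and if neither occurs, return the first entry.

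The out-neighborhoods of $M_r$ are $V(M_r)$, $\{q,u\}$ and the sets $\{i,q,u\}$, $i\in\mathbb Z_r$. The in-neighborhoods are the same with $p$ in place of $q$. By the definition of $m$, each of these sets contains the value of $m$ whenever it contains two of the arguments.

Let $x,y$ be triples with $x_i\to y_i$ for all $i$. If either has a repeated entry, then $m(x)\to m(y)$ by the last observation. The same is clear if $m(x)\in\{p,u\}$ or $m(y)\in\{q,u\}$. In the remaining case both triples have distinct entries and avoid $u$. Then $x_i=q$ implies $y_i=q$, and $y_i=p$ implies $x_i=p$. Also, if $p$ occurs in $x$ then so does $q$, and if $q$ occurs in $y$ then so does $p$. So either both triples lie in $\mathbb Z_r$, or both contain $p$ and $q$ in the same positions. In either case $m$ selects the same position in $x$ and $y$. \qed

\begin{lemma}
If (D) holds, then MinHOM($H$) is FPT.
\end{lemma}
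\pf Let $r=|I|$. Merge $P$ into $p$ and $Q$ into $q$, and merge $U$ together with any source or sink of $H$ into $u$. At each vertex of $D$, give a merged color the least cost of its members, or $\infty$ if it has none. By normalization, this is an equivalent instance of MinHOM($M_r$). Replace all costs above $k$ by $k+1$.

\medskip
{\bf Step 1: reduction to vertex deletion.} Replace each $v\in V(D)$ by copies $v_t$, $1\le t\le c_u(v)$, with lists $L(v_t)=\{x\ne u:\ c_x(v)<t\}$. For each arc $vw$, let all copies of $v$ dominate all copies of $w$. Call this digraph $G$. A {\em solution} is a set $X$ such that $G-X$ has a list homomorphism to $M_r-u$.

Given a homomorphism $f$ of $D$, delete the copies $v_t$ with $t\le c_{f(v)}(v)$ and color the others $f(v)$. Conversely, given a solution, give $v$ the color of its surviving copy of least index, or $u$ if no copy survives. Thus $D$ has a homomorphism of cost at most $k$ if and only if there is a solution of size at most $k$. We run the remaining steps for every bound $0,\dots,k$. They never accept wrongly, so we may assume that $k$ is the minimum size of a solution.

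\medskip
{\bf Step 2: covering the shadow.} Let $V_p$ and $V_q$ be the sets of vertices whose lists omit $p$ and $q$, respectively. Let $F$ be a minimal induced subdigraph of $G$ with no list homomorphism to $M_r-u$. Every vertex of $F$ is reachable from $V_p$ within $F$. Otherwise we could color the reachable part by minimality, and give the rest color $p$. Similarly, every vertex of $F$ reaches $V_q$ within $F$.

Add $k+1$ new sources dominating $V_p$ and $k+1$ new sinks dominated by $V_q$, and let $B$ be the set of new vertices. Let $\mathcal F$ consist of the subdigraphs induced by such an $F$, one new source and one new sink. This family is $B$-connected. A set $X$ with $|X|\le k$ is a transversal exactly when $X\setminus B$ is a solution, and then $X\cap B=\emptyset$ by the minimality of $k$.

Apply Theorem \ref{shadow} and restrict the listed sets to $V(G)$. For some solution $X$ of size $k$ and some listed $Z$ disjoint from $X$, every vertex of $G$ outside $X\cup Z$ lies on a directed walk from $V_p$ to $V_q$ in $G-X$. In $M_r-u$, only $p$ dominates $p$, and $q$ dominates only $q$. So all vertices of such a walk must be colored from $\mathbb Z_r$.

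Define a {\em $Z$-coloring} to be a homomorphism $f$ of $G$ to $M_r$ such that $f(v)\in L(v)$ for $v\in Z$, and $f(v)\in(L(v)\cap\mathbb Z_r)\cup\{u\}$ for $v\notin Z$. The vertices of color $u$ in a $Z$-coloring form a solution. It therefore suffices to decide, for each listed $Z$, whether some $Z$-coloring uses $u$ at most $k$ times.

\medskip
{\bf Step 3: eliminating $Z$.} For distinct $v,w\notin Z$, let $\Lambda(v)\subseteq\mathbb Z_r$ and $\Lambda(v,w)\subseteq\mathbb Z_r^2$ consist of the values in $\mathbb Z_r$ and $\mathbb Z_r^2$ that $Z$-colorings take on $v$ and on $(v,w)$. By Lemma \ref{maj} and Theorem \ref{bp}, we can compute these sets in polynomial time, and discard $Z$ if it has no $Z$-coloring. Any vertex outside $Z$ can be recolored $u$. So Theorem \ref{bp} also shows that a mapping of $V(G)\setminus Z$ to $\mathbb Z_r\cup\{u\}$ extends to a $Z$-coloring exactly when the vertices not mapped to $u$ respect all sets $\Lambda(v)$ and $\Lambda(v,w)$.

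We claim that each $\Lambda(v,w)$ is a partial permutation or equals $\Lambda(v)\times\Lambda(w)$. Pairs of the second kind impose no further condition, so Theorem \ref{ulc} will then finish the proof.

For $Y\subseteq\{v,w\}$, consider the directed walks in $G[Z\cup Y]$ from $V_p\cup Y$ to $V_q\cup Y$, including walks of length zero. Let $G_Y$ be the subdigraph induced by their vertices. A $Z$-coloring that maps $Y$ into $\mathbb Z_r$ maps $G_Y$ to $\vec C_r$. Conversely, every list homomorphism of $G_Y$ to $\vec C_r$ extends to a $Z$-coloring. To see this, use $u$ outside $Z\cup Y$, use $p$ on the vertices of $G[Z\cup Y]$ that are not reachable there from $V_p\cup Y$, and use $q$ on the remaining vertices.

If $v$ and $w$ lie in one weak component of $G_{\{v,w\}}$, then the color of either determines that of the other, so $\Lambda(v,w)$ is a partial permutation. Suppose that they do not. Each of the defining walks stays in one component. Hence the component of $w$ is a subdigraph of $G_{\{w\}}$, and every other component is a subdigraph of $G_{\{v\}}$. We can therefore combine colorings witnessing any $i\in\Lambda(v)$ and $j\in\Lambda(w)$, which gives $(i,j)\in\Lambda(v,w)$. \qed

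\subsection{Cornered digraphs}\label{cornersec}

The approximation below splits a pair of clauses into two constraints, as Marx and Razgon do in \cite{MR}.

\begin{lemma}
If $H$ is cornered, then MinHOM($H$) has a fixed-parameter 2-approximation. If, in addition, $H$ is not exceptional, then MinHOM($H$) is FPT.
\end{lemma}
\pf The basic pairs form a cover. The sets avoiding $a$ are $\{b\}\subseteq S_b$, and those avoiding $b$ are $\{a\}\subseteq T_a$. So every triangle or square lies in $K$. Central vertices lie in no set, and $S_v,T_v$ partition the corners for each $v\in I$. Hence there is no triangle, and every square has corners of all four kinds. If $L$ contains a square, then $\rho_L$ has at most the two clauses
\begin{equation}\label{twoclauses}
X_{S_a}\vee X_{T_a}\qquad\mbox{and}\qquad X_{S_b}\vee X_{T_b}.
\end{equation}

Use the construction of Theorem \ref{cover}, but impose the clauses of each such $\rho_L$ as separate constraints. By Claim 1 of that proof, Theorem \ref{kkpw} applies. Splitting cannot decrease the number of violated constraints, so an assignment within the bound still yields a homomorphism within the bound. Splitting at most doubles this number. Running the construction with $2k$ in place of $k$ therefore gives a 2-approximation.

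Suppose that there is no central vertex. Then $S_v\cup T_v=V(\Hi)$ for $v\in I$. So the assignment obtained from a homomorphism satisfies (\ref{twoclauses}) at every vertex whose color is in $\Hi$. A vertex colored by the source has no in-neighbor. Its variables $X_{T_a},X_{T_b}$ thus occur in no negative clause, and can be made true. The same applies to $X_{S_a},X_{S_b}$ at a vertex colored by the sink. Now no split constraint is violated, so the construction with bound $k$ is exact. \qed

\begin{lemma}
If $H$ is exceptional, then MinHOM($H$) is W[1]-hard.
\end{lemma}
\pf Consider constraints of the form $(\lambda\vee\mu)\wedge(\nu\vee\pi)$, where $\lambda,\mu,\nu,\pi$ are not necessarily distinct literals. It is W[1]-hard to decide whether some assignment violates at most $k$ of a given collection of such constraints \cite{MR}; see also \cite[Section 1.1]{KKPW}.

Choose corners $y,y'$ with $b\mapsto y\mapsto a$ and $a\mapsto y'\mapsto b$. Represent each literal $\ell$ by a vertex with list $\{a,b\}$, where $a$ means true. For each variable $\xi$, add a directed path of length two from $\xi$ to $\bar\xi$, whose middle vertex has list $\{y,y'\}$. Its only colorings are $(a,y',b)$ and $(b,y,a)$.

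For each literal $\ell$, add a vertex $\ell_a$ with list $\{a,y\}$ and a vertex $\ell_b$ with list $\{b,y\}$, together with the arcs $\ell_a\to\ell$ and $\bar\ell\to\ell_b$. Then $(\ell_a,\ell_b)$ is colored $(y,y)$ if $\ell$ is true, and $(a,b)$ if $\ell$ is false. All colors permitted so far cost 0.

For each constraint, add a vertex $v$ with list $K$ and the arcs $\lambda_a\to v\to\mu_a$ and $\nu_b\to v\to\pi_b$. At $v$, corners cost 0 and central vertices cost 1. A central color is always available. Since $y\leftrightarrow K$ and all four kinds of corners occur, a corner is available unless both $\lambda,\mu$ are false or both $\nu,\pi$ are false. So the minimum cost equals the minimum number of violated constraints. \qed

This completes the proof of Theorem \ref{main}.

\section{Further Research}

We have classified MinHOM($H$), parameterized by the cost, for all semicomplete digraphs w.p.l. We leave the same question for arbitrary digraphs open. Gates and good covers apply to every digraph, but case (D) already called for a separate algorithm. Semicomplete multipartite digraphs w.p.l.\ are a natural next class.

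One may also allow large costs and take as the parameter the number of vertices that receive a color of nonzero cost. Our hardness proofs use only the costs $0$, $1$ and $\infty$, so they apply to this version. However, Theorem \ref{shadow} controls only the size of a solution and not its weight. We do not know the classification for this version.

\end{document}
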